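\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tO}{\tilde O}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}

\title{Gradient Descent Learns Every Smooth Multi-Index Model\\ with an Over-parameterized ReLU Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks trained by gradient descent are believed to generalize because they find low-dimensional structure in their inputs. Guarantees that cover ordinary training and a general class of targets compare the network with a kernel method, and so cannot capture this effect. Guarantees that go beyond kernels typically modify the algorithm or treat special targets. We prove that ordinary gradient descent on a fully connected three-layer ReLU network learns every smooth multi-index model, for Gaussian inputs and for Gaussian mixtures. All layers are trained together, with one constant step size and no regularization. Up to logarithmic factors, excess risk $\epsilon$ in dimension $d$ requires $(d^k/\epsilon)^{O(1)}$ examples and iterations, where $k$ is the leap of the target. The exponent depends neither on the degree of the target nor on the number of relevant directions, and the second layer may be arbitrarily wide. For Gaussian inputs, this gives the learning guarantee in the leap conjecture of Abbe, Boix-Adser\`a and Misiakiewicz, up to a constant factor in the exponent.
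\end{abstract}

\section{Introduction}\label{sec:intro}

Neural networks generalize even when they have enough parameters to fit arbitrary labels \citep{zhang17}. They also adapt their features to the task. A theory of deep learning should account for both facts, and it should do so for the algorithm that is actually run.

For ordinary gradient descent (GD), the general guarantees come from the kernel regime. \citet{cao19} proved that GD on a wide deep ReLU network reaches small test error when the data are separable by random features. Later work reduced the required width \citep{ji20,chen21} and obtained optimal rates in the sample size \citep{li25,zhou26}. In these results the network stays close to its linearization \citep{jacot18}. This is a serious restriction in high dimension: from polynomially many examples, a rotation-invariant kernel fits only a polynomial of bounded degree, even if the target depends on a single direction \citep{ghorbani21,donhauser21}.

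The standard test of feature learning is the \emph{multi-index model}, in which the label depends on an unknown low-dimensional projection of $x\in\R^d$. \citet{abbe22,abbe23} identified a parameter of the target, its \emph{leap} $k$, which can be much smaller than its degree. They conjectured that stochastic gradient descent (SGD) on a fully connected network learns the target in about $d^{\max\{k-1,1\}}$ steps. Their proofs cover particular families of targets and train one layer at a time. Layer-wise training also underlies the results of \citet{damian22}, \citet{dandi24} and \citet{zhang25}. Joint training has been analyzed for specific targets, such as XOR \citep{glasgow24}, sums of orthogonal neurons \citep{ren25} and linear functions \citep{tinaz26}. For general targets, \citet{bietti23} studied an idealized population flow in which the link function is optimal at every instant. This leaves the following question:
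\begin{center}
\emph{Does ordinary gradient descent on a ReLU network efficiently find the relevant features\\ of every multi-index model?}
\end{center}
We show that it does, for a narrow first hidden layer followed by a wide second one.

\subsection{Our Main Results and Contributions}

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Consider any smooth multi-index model of leap $k$, and let $T=d^{k-1}/\epsilon$. Train all layers of a suitably initialized three-layer ReLU network with one constant step size. If the second layer has width at least $\tilde\Omega(\sqrt d\,T^4)$, then with high probability excess risk $\epsilon$ is reached by GD from $\tO(d^2T^{12})$ examples, and by one-pass SGD from $\tO(d^{3/2}T^9)$ examples.
\end{theorem}

\noindent\textbf{Contributions.}
\begin{itemize}
\item We give a guarantee beyond kernels that holds for unmodified training and for all smooth link functions. No genericity or orthogonality of the target is assumed. An exponent linear in $k$ is unavoidable for correlational statistical query algorithms \citep{abbe23}.
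\item For leap one, SGD needs only $\tO(d)$ examples at fixed accuracy if the rows of the first layer are kept orthonormal.
\item The inputs need not be Gaussian in the relevant subspace. We allow any bounded low-dimensional signal observed in Gaussian noise.
\item With a small amount of input noise as data augmentation, the guarantee extends to every Gaussian multi-index classification problem, without smoothness. Intersections of halfspaces are one example.
\end{itemize}
Our exponents are not sharp. In particular, we do not obtain the conjectured rate $d^{k-1}$ for $k\ge2$.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of vectors and the Frobenius norm of matrices. The smallest eigenvalue and singular value are $\lambda_{\min}$ and $\sigma_{\min}$. For $q:\R^r\to\R^s$, the gradient $\nabla q$ is an $r\times s$ matrix. The projection of $z$ onto a subspace $\cV$ is $z_\cV$. Constants $c,C$ and $O(\cdot)$ may depend on the data model and on the width $p$ of the first layer. They do not depend on $d$, $\epsilon$, the relevant subspace or the width $m$ of the second layer. The notation $\tO(\cdot)$ also hides a constant power of $\log(d/\epsilon)$. Terms $o(1)$ tend to zero as $d\to\infty$, uniformly in $\epsilon$, $m$ and the relevant subspace.

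\section{Additional Related Work}

\noindent\textbf{Two-timescale dynamics.} The closest work is that of \citet{bietti23}. For Gaussian inputs, they eliminate the link function and study the resulting gradient flow on the Grassmannian. They show that the correlations with the relevant subspace increase monotonically and that the escape times are governed by the leap. Our analysis builds on this picture. We show that a finite network trained on samples follows such a flow closely enough to preserve correlations of size $d^{-1/2}$, and we prove a progress inequality that also holds for non-Gaussian signals. Fast outer layers were studied by \citet{berthier23} and \citet{marion23}, and feature learning through bottlenecks by \citet{littwin21}. The correction term in Appendix~\ref{app:track} is a version of a standard device in two-timescale stochastic approximation \citep{konda04}.

\noindent\textbf{Complexity of multi-index models.} The leap extends the information exponent of \citet{benarous21}. Algorithms that transform the labels are governed by the generative leap, for which \citet{damian25} gave a spectral algorithm and a matching low-degree lower bound. Reusing examples can act as such a transformation \citep{arnaboldi24}. Mean-field Langevin dynamics learns general multi-index models from few examples, but its running time guarantee is exponential in the worst case \citep{mousavi25}.

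\noindent\textbf{Hierarchical targets.} \citet{abbe21}, \citet{daniely26} and \citet{ren26} proved that deep networks learn various hierarchical models. Their algorithms are layer-wise.

\section{Problem Setup and Training Algorithm}

Examples $(x,y)\in\R^d\times\R^s$ are drawn independently from an unknown distribution. With $\sigma(t)=\max\{t,0\}$ applied entrywise, the network is
\[
f_\theta(x)=A^\top\sigma\big(V\tilde h(x)\big),\qquad \tilde h(x)=\big(\sigma(Wx+b),\,1\big)\in\R^{p+1}.
\]
Its parameters $\theta=(W,b,V,A)$ are $W\in\R^{p\times d}$, $b\in\R^p$, $V\in\R^{m\times(p+1)}$ and $A\in\R^{m\times s}$. The last column of $V$ holds the biases of the second layer. We use the square loss $\frac12\|f_\theta(x)-y\|^2$ and the convention $\sigma'(0)=0$.

\subsection{Gradient Descent with Random Initialization}

Algorithm~\ref{alg} covers both GD and SGD. For GD, $L_t$ is the average loss on one fixed training set of size $n$. For SGD, $L_t$ is the loss on a single fresh example.

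\begin{algorithm}[h]
\caption{Gradient descent on all layers}\label{alg}
\begin{algorithmic}
\REQUIRE Step size $\eta$, number of iterations $K$, gain $\kappa$, initial bias $\Lambda$.
\STATE Draw $W_0$ uniformly among matrices with orthonormal rows, and set $b_0=\Lambda\mathbf 1$.
\STATE Draw the entries of $V_0$ independently from $N(0,\kappa/m)$, and set $A_0=0$.
\FOR{$t=0,\dots,K-1$}
\STATE $\theta_{t+1}=\theta_t-\eta\nabla L_t(\theta_t)$.
\ENDFOR
\ENSURE $\theta_0,\dots,\theta_K$.
\end{algorithmic}
\end{algorithm}

\citet{cao19} assume that all hidden layers have comparable widths. Here $p$ is fixed and $m$ is arbitrarily large. The positive bias keeps the first-layer units active on almost all inputs, so this layer acts as a trainable projection.

\section{Main Theory}

We begin with the data model.

\begin{assumption}\label{ass:x}
The input is $x=U\mu+\xi$. Here $U\in\R^{d\times r}$ is unknown and has orthonormal columns, $\mu$ has a compactly supported law $\nu$ on $\R^r$, and $\xi\sim N(0,I_d)$ is independent of $\mu$.
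\end{assumption}

\begin{assumption}\label{ass:y}
With $z=U^\top x$, we have $\E[y\mid x]=q(z)$ and $\E\|y\|^8\le C$. The link $q:\R^r\to\R^s$ is smooth, and $q$ and each of its derivatives grow at most polynomially.
\end{assumption}

The pair $(\nu,q)$ is fixed while $d$ grows. The choice $\nu=\delta_0$ gives the usual Gaussian multi-index model. If $y$ is any bounded function of $\mu$, then Assumption~\ref{ass:y} holds automatically. Labeled Gaussian mixtures are therefore included.

\begin{definition}\label{def:leap}
The \emph{leap} of $(\nu,q)$ is the least $k\ge1$ with the following property. For every subspace $\cV\subseteq\R^r$ such that $q(z)$ is not a function of $z_\cV$, there is a polynomial $\pi$ of degree at most $k$ for which
\[
\E\big[\big(q(z)-\E[q(z)\mid z_\cV]\big)\,\pi(z)\,\big|\,z_\cV\big]\quad\text{is not almost surely zero.}
\]
\end{definition}

In words, whichever directions are already known, the residual reveals a new one through a moment of order at most $k$. The leap is always finite (Appendix~\ref{app:leap}). For $\nu=\delta_0$, the condition says that in a basis adapted to $\cV$, some nonzero Hermite coefficient of $q$ has degree between $1$ and $k$ outside $\cV$. This is the isotropic leap of \citet{abbe23}.

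\subsection{Generalization and Optimization beyond the Kernel Regime}

For $\epsilon\in(0,1)$ and a constant $C_*$, set
\begin{equation}\label{eq:par}
\Lambda=\log(d/\epsilon),\qquad T=\Lambda^{2k}d^{k-1}/\epsilon,\qquad H=\Lambda^{C_*}T,\qquad \kappa=\sqrt d\,H^4 .
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:x} and~\ref{ass:y} hold with leap at most $k$. Fix $p\ge r$, $\delta>0$ and a sufficiently large constant $C_*$. Then for all sufficiently large $d$, all $U$, all $\epsilon\in(0,1)$ and all $m\ge\kappa$, Algorithm~\ref{alg} with $\eta=d^{-1/2}\kappa^{-2}$ and $K=\lceil T/\eta\rceil=\tO(d^{3/2}T^9)$ satisfies
\begin{equation}\label{eq:goal}
\frac1K\sum_{t<K}\E_x\big\|f_{\theta_t}(x)-\E[y\mid x]\big\|^2\le\epsilon
\end{equation}
with probability at least $1-\delta$, in each of the following cases:
\begin{enumerate}
\item[(i)] GD with $n\ge d^2H^{13}/T=\tO(d^2T^{12})$ training examples;
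\item[(ii)] SGD, which uses $K$ examples.
\end{enumerate}
\end{theorem}

\begin{remark}
The staircase $q(z)=z_1+z_1z_2+\dots+z_1\cdots z_r$ on Gaussian inputs has leap one. At fixed accuracy, SGD learns it from $\tO(d^{3/2})$ examples for every fixed $r$. A kernel method needs a number of examples of order $d^r$. The sample sizes in Theorem~\ref{thm:main} do not depend on $m$, so the network may have far more parameters than there are examples.
\end{remark}

The factor $d^{3/2}$ is the cost of keeping the rows of $W$ nearly orthonormal under gradient noise. It disappears if this is enforced, as in spherical SGD \citep{benarous21}.

\begin{theorem}\label{thm:orth}
In the setting of Theorem~\ref{thm:main}, run SGD with $\eta=\kappa^{-2}$, and replace $W$ by its polar factor $(WW^\top)^{-1/2}W$ after each step. Then \eqref{eq:goal} holds with probability at least $1-\delta$ for $K=\lceil T/\eta\rceil=\tO(d\,T^9)$.
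\end{theorem}

For leap one and fixed $\epsilon$ this is $\tO(d)$, the rate conjectured by \citet{abbe23}.

\subsection{Classification without Smoothness}

Let $x\sim N(0,I_d)$, and let $y$ be the one-hot encoding of a label with $s$ possible values. Suppose only that $\E[y\mid x]=q(U^\top x)$ for a measurable $q$. Definition~\ref{def:leap} applies unchanged.

\begin{corollary}\label{cor:class}
Let $q$ have leap $k$, and fix $\epsilon,\delta>0$. There is $\varsigma\in(0,1)$ such that the following holds for large $d$. Replace each training input by $\sqrt{1-\varsigma^2}\,x+\varsigma\xi'$, with independent $\xi'\sim N(0,I_d)$. Then, with probability at least $1-\delta$, SGD with $\tO(d^{9k-15/2})$ examples produces classifiers $\arg\max_jf_{\theta_t}(x)_j$ whose average test error is within $\epsilon$ of the Bayes error. The hidden factors depend on $q$ and $\epsilon$.
\end{corollary}

\begin{remark}
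For one-hot labels, $k$ is the generative leap of \citet{damian25}. Their lower bound shows that all low-degree methods need about $d^{k/2}$ examples. On these problems, SGD is thus within a fixed polynomial of the best low-degree algorithm.

If the label indicates membership of $z$ in a convex set, then $k\le2$. Indeed, a convex slice of Gaussian measure in $(0,1)$ lies in a halfspace, and conditioning on the slice strictly reduces the variance in the normal direction \citep{vempala10}. So SGD learns intersections of $r$ halfspaces in polynomial time, with an exponent independent of $r$ and $\epsilon$.
\end{remark}

\section{Proof of the Main Theory}\label{sec:proof}

The wide layer learns much faster than the narrow one. It therefore stays close to the best predictor based on $Wx$, and $W$ descends the risk of that predictor. We state three lemmas that make this precise, and prove them in the appendix.

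For $W$ of full row rank, define
\[
B=WU,\qquad \Sigma=WW^\top,\qquad P=W^\top\Sigma^{-1}W,\qquad M=U^\top PU=B^\top\Sigma^{-1}B .
\]
Then $0\preceq M\preceq I$. Let $q_W(x)=\E[q(z)\mid Wx]$. Appendix~\ref{app:cond} shows that $q_W(x)=Q_M(U^\top Px)$ for a smooth function $Q_M$, and that the law of $(z,U^\top Px)$ depends only on $M$. With $J=\nabla Q_M(U^\top Px)$, put
\[
R(M)=\E\|q(z)-q_W(x)\|^2,\qquad G(M)=\E[JJ^\top]\succeq0,\qquad D(M)=\tr\big(G(M)(I-M)\big).
\]
These functions are continuous and bounded. Since $f_\theta$ is a function of $Wx$,
\begin{equation}\label{eq:pyth}
\E\|f_\theta(x)-q(z)\|^2=R(M)+e,\qquad\text{where } e=\E\|f_\theta(x)-q_W(x)\|^2 .
\end{equation}

\begin{lemma}\label{lem:grad}
We have $-\frac12\nabla_WR(M)=\Sigma^{-1}B\,G(M)\,U^\top(I-P)$.
\end{lemma}

The gradient flow of $R/2$ therefore conserves $\Sigma$. When $\Sigma=I$, it decreases $\tr M^{-1}$ and increases $\log\det M$ at rate $2D(M)$. The next lemma bounds this rate from below. It plays the role of the gradient lower bound in \citet{cao19}, but it holds at every distance from initialization.

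\begin{lemma}\label{lem:leap}
If the leap is at most $k$, then $D(M)\ge c\,\lambda_{\min}(M)^{k-1}R(M)$ for all $0\preceq M\preceq I$.
\end{lemma}

The last lemma shows that the network follows this flow. A subscript $t$ denotes the value at $\theta_t$.

\begin{lemma}\label{lem:track}
Let $\vartheta=H^2/\kappa$. In each case of Theorems~\ref{thm:main} and~\ref{thm:orth}, the following holds with probability $1-o(1)$. We have $\eta\sum_{t<K}e_t\le\vartheta$, and for all $t\le K$,
\begin{gather*}
B_t=B_0+\sum_{u<t}\Big(\eta\,\Sigma_u^{-1}B_uG(M_u)(I-M_u)-\Gamma_uB_u\Big)+E_t,\\
\|E_t\|\le\vartheta,\qquad \|\Sigma_t-I\|\le\vartheta .
\end{gather*}
Here $\sum_{u<K}\|\Gamma_u\|\le1/10$, and $\Gamma_u=0$ in Theorem~\ref{thm:main}.
\end{lemma}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:orth}}

Write $W_0=(ZZ^\top)^{-1/2}Z$ for a standard Gaussian matrix $Z$. The $p\times r$ matrix $ZU$ is also standard Gaussian, and $\|Z\|=O(\sqrt d)$ with probability $1-o(1)$. Hence, with probability $1-o(1)$,
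\[
\sigma_{\min}(B_0)\ge\sigma_0:=1/(\Lambda\sqrt d).
\]
Assume this and the conclusion of Lemma~\ref{lem:track}. By \eqref{eq:par}, $\eta\le\vartheta$ and $T\vartheta=o(\sigma_0)$.

Put $\hat B_t=B_t-E_t$, $\hat M_t=\hat B_t^\top\hat B_t$ and $G_t=G(M_t)$. Let $N_t$ be the positive part of $I-\hat M_t$. It commutes with $\hat M_t$ and is within $O(\vartheta)$ of $I-M_t$. With $X_t=I+\eta G_tN_t$, Lemma~\ref{lem:track} gives
\begin{equation}\label{eq:rec}
\hat B_{t+1}=(I-\Gamma_t)\hat B_tX_t+\Xi_t,\qquad \|\Xi_t\|\le C\vartheta(\eta+\|\Gamma_t\|).
\end{equation}
In particular $\sum_t\|\Xi_t\|=O(T\vartheta)=o(\sigma_0)$.

We first show that no relevant direction is lost. Let $\omega(B)=(\tr(B^\top B)^{-1})^{-1/2}$, with value zero if $B$ has rank below $r$. This is an increasing, $1$-homogeneous and $1$-Lipschitz function of the singular values, and $\omega\le\sigma_{\min}\le\sqrt r\,\omega$. Both $\hat M_t^{-1}N_t$ and $G_t$ are positive semidefinite, so
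\[
\tr(X_t^\top\hat M_tX_t)^{-1}\le(1+C\eta^2)\tr\hat M_t^{-1}-2\eta\tr(\hat M_t^{-1}N_tG_t)\le(1+C\eta^2)\tr\hat M_t^{-1}.
\]
By \eqref{eq:rec}, $\omega(\hat B_{t+1})\ge(1-\|\Gamma_t\|-C\eta^2)\,\omega(\hat B_t)-\|\Xi_t\|$. Induction gives $\omega(\hat B_t)\ge\omega(B_0)/2$ for all $t\le K$. Thus
\begin{equation}\label{eq:floor}
\sigma_{\min}(\hat B_t)\ge c\sigma_0,\qquad \lambda_{\min}(M_t)\ge c\sigma_0^2 .
\end{equation}

Next we measure progress. We have $\log\det X_t\ge\eta D(M_t)-C\eta\vartheta$. By \eqref{eq:rec} and \eqref{eq:floor},
\[
\log\det\hat M_{t+1}-\log\det\hat M_t\ge2\eta D(M_t)-C\big(\eta\vartheta+\|\Gamma_t\|+\|\Xi_t\|/\sigma_0\big).
\]
The error terms sum to $O(1)$. Also $\log\det\hat M_K\le C$ and $\log\det\hat M_0\ge-C\Lambda$. Hence $\eta\sum_{t<K}D(M_t)\le C\Lambda$. Lemma~\ref{lem:leap} and \eqref{eq:floor} now give
\[
\frac1K\sum_{t<K}R(M_t)\le\frac{C\Lambda(\Lambda^2d)^{k-1}}{T}=\frac{C\epsilon}{\Lambda}\le\frac\epsilon2 .
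\]
Finally, $K^{-1}\sum_{t<K}e_t\le\vartheta/T\le\epsilon/2$. Together with \eqref{eq:pyth}, this proves \eqref{eq:goal}. \qed

\subsection{Proof of Corollary~\ref{cor:class}}

The perturbed input is again standard Gaussian. Its link is $q_\varsigma(z)=\E\,q(\sqrt{1-\varsigma^2}\,z+\varsigma N)$ with $N\sim N(0,I_r)$, which is smooth and has bounded derivatives. In every orthonormal basis, the Hermite coefficients of $q_\varsigma$ are nonzero multiples of those of $q$. The leap is therefore unchanged.

Choose $\varsigma$ with $\E\|q_\varsigma-q\|^2\le\epsilon^2/16$, and apply Theorem~\ref{thm:main}(ii) with accuracy $\epsilon^2/16$. The excess classification error of $f$ is at most $2\E\|f-q\|$. By the triangle and Cauchy--Schwarz inequalities, its average over the iterates is at most $\epsilon$. \qed

\section{Conclusions and Future Work}

We proved that ordinary gradient descent on an over-parameterized ReLU network learns every smooth multi-index model at a cost governed by its leap. Several limitations remain. The exponent is optimal only up to a constant factor. The constant in Lemma~\ref{lem:leap} comes from compactness, so we do not control its growth with $r$. The proof also uses a narrow first layer, orthogonal initialization and a gain $\kappa$ that grows with $d$. It would be interesting to reach the rate $d^{k-1}$, to treat Boolean inputs, and to use several bottlenecks to learn nonlinear features.

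\appendix

\section{Representation of the Conditional Mean}\label{app:cond}

The input has density $\rho(U^\top x)$ with respect to $N(0,I_d)$, where $\rho(z)=\int e^{\mu^\top z-\|\mu\|^2/2}\nu(d\mu)$. Integrating out $(I-P)x$ gives $q_W(x)=Q_M(U^\top Px)$, where, with $\zeta\sim N(0,I-M)$,
\begin{equation}\label{eq:Q}
Q_M(u)=\frac{\E\,(q\rho)(u+\zeta)}{\E\,\rho(u+\zeta)}
=\frac{\int \E\,q\big(u+(I-M)\mu+\zeta\big)\,e^{\mu^\top u-\mu^\top M\mu/2}\,\nu(d\mu)}{\int e^{\mu^\top u-\mu^\top M\mu/2}\,\nu(d\mu)} .
\end{equation}
The derivative of a Gaussian expectation with respect to the covariance is half the expected Hessian, and $\mu$ is bounded. So $Q_M(u)$ is smooth in $(M,u)$ on the convex set $\{0\preceq M\preceq I\}\times\R^r$, up to its boundary. Each derivative is bounded by $C(1+\|u\|)^C$.

Write $S=(B,\Sigma,b)$. This statistic lies in the convex set $\{BB^\top\preceq\Sigma\}$, whose dimension does not depend on $d$. The best predictor given $Wx+b=h$ is
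\[
g_S(h)=Q_M\big(B^\top\Sigma^{-1}(h-b)\big).
\]
The density $\pi_S$ of $Wx+b$ is the $\nu$-mixture of the densities $N(B\mu+b,\Sigma)$. When $\|\Sigma-I\|\le3/4$, each derivative of $g_S(h)$ and of $\log\pi_S(h)$ in $(S,h)$ is bounded by $C(1+\|h-b\|)^C$.

Fix $u=U^\top Px$. Gaussian integration by parts in $(I-P)x$, applied to the function $(q-Q_M(u))\rho$, gives
\begin{equation}\label{eq:stein}
\E\big[(I-P)x\,(q(z)-q_W(x))^\top\,\big|\,Px\big]=(I-P)UJ .
\end{equation}
Here we used the quotient rule for the first expression in \eqref{eq:Q}.

There is an equivalent description in $\R^r$. Let $N\sim N(0,I_r)$ be independent of $(\mu,z)$, and set
\[
h=M^{1/2}z+(I-M)^{1/2}N .
\]
Comparing means and covariances given $\mu$ shows that $(z,M^{1/2}h)$ has the law of $(z,U^\top Px)$. The coordinates of $h$ in $\ker M$ are independent noise. So $g_M:=\E[q(z)\mid h]=Q_M(M^{1/2}h)$, and with $J=\nabla Q_M(M^{1/2}h)$,
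\begin{equation}\label{eq:latent}
\begin{gathered}
R(M)=\E\|q(z)-g_M\|^2,\qquad D(M)=\E\|(I-M)^{1/2}J\|^2,\\
\E[z(q(z)-g_M)^\top\mid h]=(I-M)J .
\end{gathered}
\end{equation}
The random variables $h$, $g_M$ and $J$ are continuous in $M$ in every $L^j$ with $j<\infty$. Given $\mu$, the law of $h$ is $N(M^{1/2}\mu,I)$. Given $(\mu,h)$, the vector $z$ is Gaussian with covariance $I-M$.

\section{Proof of the Lemmas in Section~\ref{sec:proof}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:grad}}

Differentiate $R(M)=\E\|q(z)-g_S(Wx+b)\|^2$ in $W$. The variation of $g_S$ contributes nothing, because $q-q_W$ is orthogonal to all functions of $Wx$. Since $\nabla g_S(Wx+b)=\Sigma^{-1}BJ$,
\[
-\tfrac12\nabla_WR=\Sigma^{-1}B\,\E\big[J\,(q-q_W)\,x^\top\big].
\]
By the same orthogonality, $x$ may be replaced by $(I-P)x$. Now apply \eqref{eq:stein}. \qed

\subsection{Proof of Lemma~\ref{lem:leap}}\label{app:leap}

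We use the description \eqref{eq:latent}, and we may assume that $q$ is not constant.

\medskip\noindent\textbf{Step 1: there is $\epsilon_0>0$ such that $D\ge cR$ whenever $R\le\epsilon_0$.}
Let $\Pi$ project onto the span of the columns of all the matrices $\nabla q(z)$, and put $\Delta=\tr(\Pi(I-M))$. If $R(M)=0$, then $q(z)$ is constant given $(\mu,h)$. This forces $(I-M)\nabla q=0$ everywhere, so $\Delta=0$. By compactness, $\Delta$ is small whenever $R$ is small.

Since $(I-M^{1/2})^2\preceq I-M$, every $L^j$ norm of $\Pi(z-h)$ is $O(\sqrt\Delta)$. As $q$ depends only on $\Pi z$, Taylor's theorem gives
\[
q(z)=q(h)+\nabla q(h)^\top(z-h)+\mathrm{rem},\qquad \|\mathrm{rem}\|_{L^2}\le C\Delta .
\]
The vector $h$ has a positive density for every $M$, so compactness gives $c\Pi\preceq\E[\nabla q(h)\nabla q(h)^\top]\preceq C\Pi$. Taking the conditional variance given $(\mu,h)$, we find for small $\Delta$ that
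\[
\sqrt R\ge\big(\E\|(I-M)^{1/2}\nabla q(h)\|^2\big)^{1/2}-C\Delta\ge c\sqrt\Delta .
\]
On the other hand, by \eqref{eq:latent},
\begin{align*}
R=\E\langle q(z)-g_M,\,q(z)-q(h)\rangle&\le\E\langle\nabla q(h),(I-M)J\rangle+C\Delta\sqrt R\\
&\le C\sqrt{\Delta D}+C\Delta\sqrt R .
\end{align*}
Hence $R\le C\sqrt{RD}+CR^{3/2}$, which proves the claim.

\medskip\noindent\textbf{Step 2: $D\ge c\lambda_{\min}^{k-1}$ whenever $R\ge\epsilon_0$.}
Otherwise there are matrices $M_n$ with $R(M_n)\ge\epsilon_0$ and $D(M_n)<\lambda_{\min}(M_n)^{k-1}/n$. Pass to a subsequence along which orthonormal eigenbases converge and the eigenvalues $\lambda_{n,j}$ converge to limits $\lambda_j$. The limit $M$ has $D(M)=0$ and $R(M)>0$. Let $\mathcal I=\{j:\lambda_j>0\}$, and let $\cV$ be the range of $M$.

We first work with $M$, in its eigenbasis. Since $D(M)=0$, the function $g:=g_M$ depends only on the coordinates $h_j$ with $\lambda_j=1$. For these, $h_j=z_j$. So $g$ is a function of $z_\cV$. Next, for any integrable function $\phi(z)$,
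\begin{equation}\label{eq:inj}
\E[\phi(z)e^{\mathrm i\,v^\top h_{\mathcal I}}]=0\ \text{ for all }v\quad\Longrightarrow\quad\E[\phi(z)\mid z_\cV]=0 .
\end{equation}
Indeed, the noise $N$ contributes a nonzero factor, $M^{1/2}$ is invertible on $\cV$, and the Fourier transform is injective. Taking $\phi=q-g$ shows that $g=\E[q\mid z_\cV]$.

Since $R(M)>0$, Definition~\ref{def:leap} applies to $\cV$. Expanding its polynomial into monomials gives a multi-index $\beta$, supported outside $\mathcal I$, with $1\le|\beta|\le k$ and $\E[(q-g)z^\beta\mid z_\cV]\ne0$. By \eqref{eq:inj}, there is a vector $v$ such that
\[
a:=\E[(q-g)z^\beta e^{\mathrm i\,v^\top h_{\mathcal I}}]\ne0 .
\]

Now work with $M_n$, in its eigenbasis. Put $g_n=\E[q\mid h]$ and $\bar g_n=\E[q\mid h_{\mathcal I}]$. Then $\bar g_n=g_{\bar M_n}$, where $\bar M_n$ is $M_n$ with the eigenvalues outside $\mathcal I$ set to zero. Since $\bar M_n\to M$,
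\[
a_n:=\E[(q-\bar g_n)z^\beta e^{\mathrm i\,v^\top h_{\mathcal I}}]\to a .
\]
Write $z^\beta=z_lz^\gamma$, with $l\notin\mathcal I$ and $|\gamma|\le k-1$. Using the Hermite polynomials $\mathrm{He}_j$, define
\[
\Psi_n=e^{\mathrm i\,v^\top h_{\mathcal I}}\prod_{j\notin\mathcal I}\mathrm{He}_{\gamma_j}\Big(h_j\big/\sqrt{1-\lambda_{n,j}}\Big).
\]
This is bounded in $L^4$ for large $n$. For a standard Gaussian $N'$ we have $\E\,\mathrm{He}_j(t+N')=t^j$. Integrating out the coordinates of $N$ outside $\mathcal I$ therefore gives
\begin{equation}\label{eq:test}
\big\|\E[(q-\bar g_n)z_l\Psi_n]\big\|=\|a_n\|\prod_{j\notin\mathcal I}\Big(\frac{\lambda_{n,j}}{1-\lambda_{n,j}}\Big)^{\gamma_j/2}\ge\|a_n\|\,\lambda_{\min}(M_n)^{(k-1)/2}.
\end{equation}

To bound the left side from above, split $q-\bar g_n=(q-g_n)+(g_n-\bar g_n)$. By \eqref{eq:latent}, the first part contributes at most $C\sqrt{D(M_n)}$. For the second part, condition on $h_{\mathcal I}$. The remaining coordinates of $h$ then follow a mixture of unit Gaussians whose centers lie in a ball of radius tending to zero. The Hessian of the negative log-density of such a mixture is the identity minus a covariance matrix of the centers. It is therefore at least $I/2$ for large $n$. By the inequality of \citet{brascamp76}, the variance of any function under this law is at most twice its expected squared gradient. Thus
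\[
\E\|g_n-\bar g_n\|^2\le2\sum_{j\notin\mathcal I}\lambda_{n,j}G(M_n)_{jj}\le2D(M_n).
\]
The left side of \eqref{eq:test} is therefore at most $C\sqrt{D(M_n)}$. This contradicts the choice of $M_n$.

Since $R$ is bounded, Steps 1 and 2 prove the lemma. \qed

\medskip\noindent\textbf{The leap is finite.}
Let $M$ be the projection onto a subspace, so that $g_M$ is the conditional mean given that subspace. Suppose that $R(M)>0$. Polynomials are dense in $L^2$ of the law of $z$, so $\E[(q-g_M)\pi]\ne0$ for some polynomial $\pi$. By continuity, the same $\pi$ works for all nearby subspaces. Suppose instead that $R(M)=0$. Step 1, which does not use the leap, shows that every nearby subspace with $R>0$ has $D>0$. By \eqref{eq:latent}, a linear $\pi$ works for it. Compactness of the Grassmannians gives a uniform bound on the degree.

\subsection{Proof of Lemma~\ref{lem:track}}\label{app:track}

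From here on, the powers of $\Lambda$ hidden in $\tO(\cdot)$ do not depend on $C_*$. We take $C_*$ so large that every expression $\tO(\sqrt{T/H})$ that occurs is $o(1)$.

Put $\bar A=\sqrt\kappa\,A$ and $\bar V=V/\sqrt\kappa$, so that $f_\theta=\bar A^\top\sigma(\bar V\tilde h)$. Let $\hat G_W,\hat G_b,\hat G_V,\hat G_A$ be the gradients of $L_t$ in $(W,b,\bar V,\bar A)$. One step of Algorithm~\ref{alg} changes these four variables by
\[
-\eta\hat G_W,\qquad-\eta\hat G_b,\qquad-(\eta/\kappa)\hat G_V,\qquad-\eta\kappa\hat G_A .
\]
The entries of $\bar V_0$ are $N(0,1/m)$, so we may assume that $\|\bar V_0\|\le C$. Define
\[
\cR=\big\{\theta:\ \|\Sigma-I\|\le\tfrac12,\ \ \|b-b_0\|\le1,\ \ \|\bar A\|\le H,\ \ \|\bar V-\bar V_0\|\le\kappa^{-1/2}\big\}.
\]
Let $\tau$ be the minimum of $K$ and the first time that $\theta_t\notin\cR$. Write $\E_t$ for the expectation given the past. For GD the past includes the training set, so the step is then deterministic.

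For $\theta\in\cR$, the event $\{\|Wx\|+\|z\|\le\Lambda/4\}$ has probability at least $1-e^{-c\Lambda^2}$. On it, $h=Wx+b$ satisfies $\|h-b_0\|\le\Lambda/2$ and $\sigma(h)=h$. Every function that we truncate to this event has $L^2$ norm bounded by a fixed power of $d/\epsilon$, uniformly in $m$. The complement therefore contributes at most $\kappa^{-2}$ for large $d$. We call such errors \emph{negligible}.

The following two lemmas are proved in Appendix~\ref{app:aux}. We condition on their conclusions.

\begin{lemma}\label{lem:rf}
There are an integer $j_0=j_0(p)$ and a linear map $\phi\mapsto\alpha(\phi)\in\R^m$, depending on $\bar V_0$, with the following property. With probability $1-o(1)$, every smooth $\phi:\R^p\to\R$ supported in the ball of radius $2\sqrt p\,\Lambda$ satisfies $\|\alpha(\phi)\|=\tO(\|\phi\|_{C^{j_0}})$ and
\[
\big|\alpha(\phi)^\top\sigma(\bar V_0(h,1))-\phi(h)\big|\le\tO(\|\phi\|_{C^{j_0}})\,\frac{1+\|h\|}{\sqrt m}\qquad\text{for all }h\in\R^p .
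\]
\end{lemma}

\begin{lemma}\label{lem:noise}
With probability $1-o(1)$ for GD, and always for SGD, the following holds whenever $\theta_t\in\cR$. The conditional mean of each of the four gradients is within $1/\kappa$ of its population value. Moreover,
\begin{gather*}
\E_t\|\hat G_A\|^2=\tO(1+e_t),\qquad \E_t\|\hat G_W\|^4=\tO(d^2H^8),\\
\E_t\big[\|\hat G_V\|^2+\|\hat G_b\|^2+\|\hat G_WU\|^2+\|\hat G_WW^\top\|^2\big]=\tO\big(H^2(1+e_t)\big).
\end{gather*}
\end{lemma}

Steps 1--4 treat Theorem~\ref{thm:main}. We take $t<\tau$, often omit the index $t$, and write $\Delta$ for the increment from $t$ to $t+1$.

\medskip\noindent\textbf{Step 1: the drift of $S=(B,\Sigma,b)$.}
Hold $g(h)=\bar A^\top\sigma(\bar V(h,1))$ fixed. Up to a negligible error, the population gradient in $(W,b)$ is the gradient of
\[
\tfrac12\E\|g(Wx+b)-q(z)\|^2=\tfrac12R(M)+\tfrac12\int\|g-g_S\|^2\pi_S .
\]
The derivative of the last term in $S$ is
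\begin{equation}\label{eq:dS}
-\int(\partial_Sg_S)^\top(g-g_S)\,\pi_S+\tfrac12\int\|g-g_S\|^2\,(\partial_S\log\pi_S)\,\pi_S .
\end{equation}
This involves no derivative of $g$. Its second term is $\tO(e)$, up to a negligible error.

The differential of $(W,b)\mapsto S$ is $\mathcal D(W',b')=(W'U,\ W'W^\top+WW'^\top,\ b')$. The entries of $\mathcal D\mathcal D^\top$ are polynomials in $B$ and $\Sigma$. By Lemma~\ref{lem:grad}, $\mathcal D$ maps the negative gradient of $R/2$ to
\[
F(S)=\big(\Sigma^{-1}BG(M)(I-M),\ 0,\ 0\big).
\]
The exact increment is $\Delta S=-\eta\mathcal D(\hat G_W,\hat G_b)+(0,\eta^2\hat G_W\hat G_W^\top,0)$. The last term has $L^2$ norm $\tO(\eta^2dH^4)=\tO(\eta/\kappa)$. Put $\phi_S=\mathcal D\mathcal D^\top(\partial_Sg_S)^\top$, a smooth matrix-valued function of $(S,h)$. Lemma~\ref{lem:noise} and \eqref{eq:dS} give
\begin{equation}\label{eq:drift}
\E_t\Delta S=\eta F(S)+\eta\,\E_x\big[\phi_S(Wx+b)(f_\theta-q_W)\big]+\tO\big(\eta(e+1/\kappa)\big),
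\end{equation}
as well as
\begin{equation}\label{eq:mom}
\|\E_t\Delta S\|=\tO\big(\eta(1+e)\big),\qquad\E_t\|\Delta S\|^2=\tO\big(\eta^2H^2(1+e)\big).
\end{equation}

\medskip\noindent\textbf{Step 2: reference output weights.}
Let $\psi_S:\R^p\to\R^s$ be either $g_S$ or a row of $\phi_S$. Multiply it by two smooth cutoffs. The first equals one for $\|h-b_0\|\le\Lambda/2$ and vanishes for $\|h-b_0\|\ge\Lambda$. The second equals one for the values of $(\Sigma,b)$ allowed in $\cR$, and vanishes if $\|\Sigma-I\|\ge3/4$ or $\|b-b_0\|\ge2$.

Applying Lemma~\ref{lem:rf} to each output coordinate gives a matrix $\alpha(S)\in\R^{m\times s}$. By linearity, $\alpha(S)$ and its first two derivatives are $\tO(1)$ on the whole convex domain of $S$. Taylor's theorem, \eqref{eq:mom} and $\eta H^2\le1$ give
\begin{equation}\label{eq:alpha}
\|\E_t\Delta\alpha\|=\tO\big(\eta(1+e)\big),\qquad\E_t\|\Delta\alpha\|^2=\tO\big(\eta^2H^2(1+e)\big).
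\end{equation}
Since $m\ge\kappa$ and $\|\bar V-\bar V_0\|\le\kappa^{-1/2}$, we also have
\begin{equation}\label{eq:approx}
\E_x\big\|\alpha(S)^\top\sigma(\bar V\tilde h)-\psi_S(Wx+b)\big\|^2=\tO(1/\kappa).
\end{equation}

\medskip\noindent\textbf{Step 3: the output layer follows the conditional mean.}
Take $\psi_S=g_S$, and put $Z_t=\bar A_t-\alpha(S_t)$. For $t<\tau$ we have $\|Z_t\|\le2H$. The population gradient in $\bar A$ is $\E_x[\sigma(\bar V\tilde h)(f_\theta-q_W)^\top]$, because $\tilde h$ is a function of $Wx$. By \eqref{eq:approx}, its inner product with $Z_t$ is at least $e/2-\tO(1/\kappa)$.

Expand the squared norm of $Z_{t+1}=Z_t-\eta\kappa\hat G_A-\Delta\alpha$. Lemma~\ref{lem:noise}, \eqref{eq:alpha} and $\eta\kappa^2\le1$ give
\[
\E_t\|Z_{t+1}\|^2\le\|Z_t\|^2-\eta\kappa e+\tO\big(\eta H(1+e)\big)\le\|Z_t\|^2-\tfrac12\eta\kappa e+\tO(\eta H).
\]
Summing up to $\tau$ and using $\|Z_0\|=\tO(1)$,
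\begin{equation}\label{eq:regret}
\E\|Z_\tau\|^2=\tO(HT),\qquad\E\sum_{t<\tau}\eta e_t=\tO(HT/\kappa).
\end{equation}
Lemma~\ref{lem:noise} then gives
\begin{equation}\label{eq:V}
\E\|\bar V_\tau-\bar V_0\|\le\frac\eta\kappa\,\E\sum_{t<\tau}\|\hat G_V\|=\tO(HT/\kappa).
\end{equation}

\medskip\noindent\textbf{Step 4: the remaining force on the first layer telescopes.}
The middle term of \eqref{eq:drift} is matched by the motion of the output layer. For each coordinate $j$ of $S$, let $\alpha_j(S)$ be the reference weights for row $j$ of $\phi_S$. Define $Y_t$ by $Y_{t,j}=\langle\alpha_j(S_t),\bar A_t\rangle/\kappa$. Then $Y_0=0$ and
\[
\Delta Y_j=-\eta\langle\alpha_j,\hat G_A\rangle+\kappa^{-1}\langle\Delta\alpha_j,\bar A\rangle-\eta\langle\Delta\alpha_j,\hat G_A\rangle .
\]
By \eqref{eq:approx}, the conditional mean of the first term cancels the middle term of \eqref{eq:drift}, up to $\tO(\eta(e+1/\kappa))$. By \eqref{eq:alpha}, the other two terms have conditional mean $\tO(\eta H(1+e)/\kappa)$. Using also $\|\Delta\alpha_j\|=\tO(1)$, we obtain
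\[
\E_t\Delta(S+Y)=\eta F(S)+\tO\big(\eta(e+H/\kappa)\big),\qquad\E_t\|\Delta(S+Y)\|^2=\tO\big(\eta^2H^2(1+e)\big).
\]
By \eqref{eq:regret}, the expected sum of the drift errors up to $\tau$ is $\tO(HT/\kappa)$. By Doob's inequality, the martingale part has expected maximum $\tO(H\sqrt{\eta T})=\tO(HT/\kappa)$. Also $\E\max_{t\le\tau}\|Y_t\|=\tO(H/\kappa)$. Therefore
\begin{equation}\label{eq:int}
\E\max_{t\le\tau}\Big\|S_t-S_0-\sum_{u<t}\eta F(S_u)\Big\|=\tO(HT/\kappa).
\end{equation}

Apply Markov's inequality to \eqref{eq:regret}, \eqref{eq:V} and \eqref{eq:int}. With probability $1-o(1)$, we have $\|\bar A_\tau\|\le H$, and the three quantities with mean $\tO(HT/\kappa)$ are at most $\vartheta$. The last two components of $F$ vanish and $\vartheta\le\kappa^{-1/2}$, so $\theta_\tau\in\cR$. Hence $\tau=K$, and the lemma follows with $\Gamma_t=0$.

\medskip\noindent\textbf{Step 5: the algorithm of Theorem~\ref{thm:orth}.}
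Now $\Sigma_t=I$ and $\eta=\kappa^{-2}$. Write $(X_1,X_2,X_3)=-\eta\mathcal D(\hat G_W,\hat G_b)$ and $\Gamma=\frac12\eta^2\hat G_W\hat G_W^\top$. Then
\begin{align*}
B_{t+1}&=(I+X_2+2\Gamma)^{-1/2}(B+X_1)\\
&=B+X_1-\tfrac12X_2B-\Gamma B+O\big(\|X_1\|^2+\|X_2\|^2+\|\Gamma\|^2\big).
\end{align*}
The last estimate also holds for large increments, with any choice of polar factor, because $B_{t+1}$ is bounded. By Lemma~\ref{lem:noise}, $\Gamma$ has conditional $L^2$ norm $\tO(\eta/H^4)$, and the remainder has conditional mean $\tO(\eta(1+e)/\kappa)$.

So \eqref{eq:mom} still holds. Moreover, \eqref{eq:drift} holds for $\Delta S+(\Gamma B,0,0)$ once $\phi_S$ is composed with the map $(X_1,X_2,X_3)\mapsto(X_1-\frac12X_2B,0,X_3)$, which fixes $F(S)$. Steps 2--4 use only $\eta\le\kappa^{-2}$. They give \eqref{eq:int} with the extra term $\sum_{u<t}(\Gamma_uB_u,0,0)$ inside the norm. Finally, $\E\sum_{t<\tau}\|\Gamma_t\|=\tO(T/H^4)=o(1)$, and Markov's inequality completes the proof. \qed

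\section{Proof of the Lemmas in Appendix~\ref{app:main}}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:rf}}

The rows of $\sqrt m\,\bar V_0$ are independent copies $v_1,\dots,v_m$ of $v\sim N(0,I_{p+1})$. Let $(\mathcal Y_i)$ be an orthonormal basis of the even spherical harmonics on the unit sphere of $\R^{p+1}$, with degrees $j_i$. By the Funk--Hecke formula and the eigenvalues of the ReLU \citep[Appendix D]{bach17},
\[
\E\big[\mathcal Y_i(v/\|v\|)\,\sigma(v^\top u)\big]=\lambda_i\mathcal Y_i(u),\qquad|\lambda_i|\ge c(1+j_i)^{-(p+3)/2}.
\]
Let $\alpha^{(i)}\in\R^m$ have entries $\mathcal Y_i(v_l/\|v_l\|)/(\lambda_i\sqrt m)$, and put
\[
\varepsilon_i=\sup_{\|u\|=1}\big|\alpha^{(i)\top}\sigma(\bar V_0u)-\mathcal Y_i(u)\big| .
\]
Both $\|\mathcal Y_i\|_\infty$ and the number of harmonics of degree $j_i$ are polynomial in $j_i$. Thus $\|\alpha^{(i)}\|\le C(1+j_i)^C$. Symmetrization and contraction give $\E\varepsilon_i\le C(1+j_i)^C/\sqrt m$. For a large even $j_0$, Markov's inequality gives $\sum_i(1+j_i)^{-j_0}\varepsilon_i\le\Lambda/\sqrt m$ with probability $1-o(1)$.

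Given $\phi$, define $\Phi(u)=|u_{p+1}|\,\phi(u_{1:p}/u_{p+1})$ on the sphere, with value zero on the equator. This function is even and vanishes for $|u_{p+1}|\le c/\Lambda$. So it is smooth, with $\|\Phi\|_{C^{j_0}}=\tO(\|\phi\|_{C^{j_0}})$. Applying powers of the spherical Laplacian shows that its coefficients satisfy $|\Phi_i|\le C\|\Phi\|_{C^{j_0}}(1+j_i)^{-j_0}$. Set $\alpha(\phi)=\sum_i\Phi_i\alpha^{(i)}$. Both claims follow by summing over $i$, evaluating at $u=(h,1)/\|(h,1)\|$, and using homogeneity. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}

\noindent\textbf{SGD.} The gradients are unbiased. For one example, let $\varrho=\|f_\theta(x)-y\|$. Since $\|\bar V\|\le C$ and $\|\bar A\|\le H$,
\[
\|\hat G_A\|\le C\varrho\|\tilde h\|,\qquad\|\hat G_V\|\le H\varrho\|\tilde h\|,\qquad\|\hat G_b\|\le CH\varrho,\qquad\hat G_W=\hat G_bx^\top .
\]
Use $\varrho\le\|f_\theta-q_W\|+\|q_W-y\|$, and truncate the first term as in Appendix~\ref{app:track}. This gives
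\[
\E\big[\varrho^2(\|\tilde h\|+\|Wx\|+\|z\|)^2\big]=\tO(1+e),
\]
and hence the second-moment bounds. The fourth-moment bound follows from $\|\varrho\|_{L^8}=\tO(H)$ and $\E\|x\|^8=O(d^4)$.

\medskip\noindent\textbf{GD.} It suffices to show that the empirical gradients are within $1/\kappa$ of the population gradients, uniformly on $\cR$. The moment bounds then follow from the SGD case by Jensen's inequality.

Let $\mathcal L$ be the set of affine functions of $x$ with a unit coefficient vector. Let $\mathcal B$ consist of the intersections of at most two halfspaces and two sets of the form $\{x:v^\top\tilde h(x)>0\}$, with $v,W,b$ arbitrary. Take the inner product of a per-example gradient with a unit direction, and expand it over the neurons. The result is a linear combination, with total weight $\tO(H^2)$, of functions
\[
\mathbf 1_{\Omega}\,\ell_1\ell_2\quad\text{and}\quad\mathbf 1_{\Omega}\,y_j\ell_2,\qquad \Omega\in\mathcal B,\quad\ell_1,\ell_2\in\mathcal L .
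\]
This class does not depend on $m$.

First clip $\ell_1$ and $\ell_2$ to $[-\Lambda,\Lambda]$. The subgraphs of the resulting functions are defined by Boolean formulas in $O(1)$ polynomial inequalities of bounded degree in $O(d)$ real parameters. Such a family has VC dimension $O(d)$ \citep{goldberg95}. For a VC-subgraph class of dimension $O(d)$, the expected uniform deviation of empirical means is at most $C\sqrt{d/n}$ times the $L^2$ norm of an envelope \citep[Theorems 2.6.7 and 2.14.1]{vaart96}. Here the envelope is $\Lambda(\Lambda+\|y\|)$, so the bound is $\tO(\sqrt{d/n})$.

It remains to remove the clipping. With probability $1-o(1)$, the empirical $L^2$ norms of $y$ and of all $\ell\in\mathcal L$ are $O(1)$. Condition on the latent variables $\mu_i$. For fixed $\ell$, the empirical $L^2$ norm of $\ell-\mathrm{clip}(\ell)$ has mean at most $e^{-c\Lambda^2}$. It is an $n^{-1/2}$-Lipschitz function of the Gaussian noise. Gaussian concentration and a union bound over a $(1/n)$-net of $\mathcal L$ bound it uniformly by $e^{-c\Lambda^2}+C\sqrt{d\log(n)/n}$, with probability $1-o(1)$. By Cauchy--Schwarz, clipping changes each empirical mean by at most a constant times this amount. It changes the population means negligibly.

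Thus, with probability $1-o(1)$, the gradients deviate by at most $\tO(H^2\sqrt{d\log(n)/n})$, up to a negligible error. This bound decreases in $n$. At $n=d^2H^{13}/T$ it equals $\tO(\sqrt{T/H})/\kappa=o(1/\kappa)$. \qed

\begin{thebibliography}{99}\small

\bibitem[Abbe et al.(2021)]{abbe21} E. Abbe, E. Boix-Adser\`a, M. Brennan, G. Bresler and D. Nagaraj. The staircase property: How hierarchical structure can guide deep learning. arXiv:2108.10573.

\bibitem[Abbe et al.(2022)]{abbe22} E. Abbe, E. Boix-Adser\`a and T. Misiakiewicz. The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. arXiv:2202.08658.

\bibitem[Abbe et al.(2023)]{abbe23} E. Abbe, E. Boix-Adser\`a and T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. arXiv:2302.11055.

\bibitem[Arnaboldi et al.(2024)]{arnaboldi24} L. Arnaboldi, Y. Dandi, F. Krzakala, L. Pesce and L. Stephan. Repetita iuvant: Data repetition allows SGD to learn high-dimensional multi-index functions. arXiv:2405.15459.

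\bibitem[Bach(2017)]{bach17} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR} 18.

\bibitem[Ben Arous et al.(2021)]{benarous21} G. Ben Arous, R. Gheissari and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{JMLR} 22.

\bibitem[Berthier et al.(2023)]{berthier23} R. Berthier, A. Montanari and K. Zhou. Learning time-scales in two-layers neural networks. arXiv:2303.00055.

\bibitem[Bietti et al.(2023)]{bietti23} A. Bietti, J. Bruna and L. Pillaud-Vivien. On learning Gaussian multi-index models with gradient flow. arXiv:2310.19793.

\bibitem[Brascamp and Lieb(1976)]{brascamp76} H. Brascamp and E. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.

\bibitem[Cao and Gu(2019)]{cao19} Y. Cao and Q. Gu. Generalization error bounds of gradient descent for learning over-parameterized deep ReLU networks. arXiv:1902.01384.

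\bibitem[Chen et al.(2021)]{chen21} Z. Chen, Y. Cao, D. Zou and Q. Gu. How much over-parameterization is sufficient to learn deep ReLU networks? \emph{ICLR}.

\bibitem[Damian et al.(2022)]{damian22} A. Damian, J. Lee and M. Soltanolkotabi. Neural networks can learn representations with gradient descent. \emph{COLT}.

\bibitem[Damian et al.(2025)]{damian25} A. Damian, J. Lee and J. Bruna. The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv preprint.

\bibitem[Dandi et al.(2024)]{dandi24} Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce and L. Stephan. How two-layer neural networks learn, one (giant) step at a time. \emph{JMLR} 25.

\bibitem[Daniely(2026)]{daniely26} A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455.

\bibitem[Donhauser et al.(2021)]{donhauser21} K. Donhauser, M. Wu and F. Yang. How rotational invariance of common kernels prevents generalization in high dimensions. \emph{ICML}.

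\bibitem[Ghorbani et al.(2021)]{ghorbani21} B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.} 49.

\bibitem[Glasgow(2024)]{glasgow24} M. Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity: A case study in the XOR problem. \emph{ICLR}.

\bibitem[Goldberg and Jerrum(1995)]{goldberg95} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18.

\bibitem[Jacot et al.(2018)]{jacot18} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}.

\bibitem[Ji and Telgarsky(2020)]{ji20} Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. \emph{ICLR}.

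\bibitem[Konda and Tsitsiklis(2004)]{konda04} V. Konda and J. Tsitsiklis. Convergence rate of linear two-time-scale stochastic approximation. \emph{Ann. Appl. Probab.} 14.

\bibitem[Li et al.(2025)]{li25} Y. Li, Y. Lei, Z.-C. Guo and Y. Ying. Optimal rates for generalization of gradient descent for deep ReLU classification. arXiv:2510.02779.

\bibitem[Littwin et al.(2021)]{littwin21} E. Littwin et al. Implicit acceleration and feature learning in infinitely wide neural networks with bottlenecks. arXiv preprint.

\bibitem[Marion and Berthier(2023)]{marion23} P. Marion and R. Berthier. Leveraging the two-timescale regime to demonstrate convergence of neural networks. \emph{NeurIPS}.

\bibitem[Mousavi-Hosseini et al.(2025)]{mousavi25} A. Mousavi-Hosseini, D. Wu and M. Erdogdu. Learning multi-index models with neural networks via mean-field Langevin dynamics. \emph{ICLR}.

\bibitem[Ren et al.(2025)]{ren25} Y. Ren, E. Nichani, D. Wu and J. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv preprint.

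\bibitem[Ren et al.(2026)]{ren26} Y. Ren, Y. Dandi, F. Krzakala and J. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756.

\bibitem[Tinaz et al.(2026)]{tinaz26} B. Tinaz, C. Xie and M. Soltanolkotabi. When both layers learn: Training dynamics of representing linear models via ReLU networks. arXiv:2606.04476.

\bibitem[van der Vaart and Wellner(1996)]{vaart96} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Vempala(2010)]{vempala10} S. Vempala. Learning convex concepts from Gaussian distributions with PCA. \emph{FOCS}.

\bibitem[Zhang et al.(2017)]{zhang17} C. Zhang, S. Bengio, M. Hardt, B. Recht and O. Vinyals. Understanding deep learning requires rethinking generalization. \emph{ICLR}.

\bibitem[Zhang et al.(2025)]{zhang25} B. Zhang, Z. Wang, H. Fu and J. Lee. Neural networks learn generic multi-index models near information-theoretic limit. arXiv preprint.

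\bibitem[Zhou et al.(2026)]{zhou26} J. Zhou, P. Wang, Y. Lei, Y. Ying and D.-X. Zhou. Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764.

\end{thebibliography}

\end{document}
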